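\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reff}{\mathrm{ref}}
\newcommand{\lone}{{\mathcal L_1}}

\title{A Short Proof of Uniform Convergence\\ for Perception-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dean and Recht bounded the error of a kernel regression perception map uniformly over an operating region, and deduced a suboptimality bound for certainty equivalent control.
We give a short, self-contained proof of their theorem.
One exponential moment controls both the label noise and the coverage of the samples, so the denominator of the estimator never has to be estimated.
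The argument also improves the noise term from $T^{-1/4}$ to $T^{-1/2}$.
For kernels such as the triangular and Epanechnikov kernels we recover the published bound with its exact constants.
For general kernels we recover it with three corrections, and show that it is false without each of them.
\end{abstract}

\section{Introduction}

A learned sensor in a feedback loop is queried at states that depend on its own earlier mistakes.
To certify the loop over an infinite horizon, one needs an error bound that holds simultaneously at every state the system might visit.
Dean and Recht~\cite{DR} give such a bound for the Nadaraya--Watson estimator.

This estimator is a ratio of two random sums, and the ratio accounts for most of their proof.
They bound the numerator in terms of the denominator, bound the denominator from below, and then estimate how the ratio varies between the points of a grid.

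We clear the denominator first.
For nonnegative weights $w_t$, the single inequality
\[
\sum_t w_t(\xi_t-\eps)<0
\]
says both that the total weight is positive and that the weighted average of the $\xi_t$ is below $\eps$.
In our setting the left side is a sum of independent terms with negative means, and it has a deterministic Lipschitz constant in the query point.
Markov's inequality on a grid then proves the theorem.

\subsection{Problem Setting}

We use the model of~\cite{DR}. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm or the matrix norm it induces.
The system and the tracking cost of a causal policy $\pi$ are
\[
x_{k+1}=Ax_k+Bu_k,\quad z_k=g(Cx_k),\qquad
c(\pi)=\sup_{\substack{x^\reff\in\mathcal R\\ \|x_0\|\le\sigma_0}}\ \sup_k
\left\|\begin{bmatrix}Q^{1/2}(x_k-x_k^\reff)\\ R^{1/2}u_k\end{bmatrix}\right\|.
\]
The triple $(A,B,C)$ is known, controllable and observable, and $x_k\in\R^n$.
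The observation map $g:\R^p\to\R^q$ is unknown.
It has a left inverse $h$, the \emph{perception map}, and for a given metric $\rho$ on $\R^q$,
\begin{equation}\label{eq:lip}
\rho(g(y),g(y'))\le L_g\|y-y'\|,\qquad \|h(z)-h(z')\|\le L_h\,\rho(z,z').
\end{equation}
In particular $L_gL_h\ge1$.
During training, a second sensor reports $Cx_k+\eta_k$, where each $\eta_k$ is drawn afresh, has mean zero, and satisfies $\|\eta_k\|\le\sigma_\eta$.
These readings are the labels from which an estimate $\widehat h$ is learned.

\begin{result}[Informal]
With $T$ samples and bandwidth $\gamma$, the learned map satisfies, with high probability,
\[
\sup_{\|y\|\le r}\|\widehat h(g(y))-y\|\lesssim \gamma L_h+\sigma_\eta\sqrt{\frac{\log T}{T}\Big(\frac{L_gr}{\gamma}\Big)^{p}}.
\]
This gives the closed-loop rate $T^{-1/(p+4)}$ of~\cite{DR}, and a smaller bandwidth gives $T^{-1/(p+2)}$, up to logarithms.
\end{result}

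\subsection{Related Work}

The proof in~\cite{DR} rests on four lemmas.
A self-normalized martingale inequality~\cite{APS} yields a pointwise error bound.
A perturbation estimate for the normalized weights extends that bound off a grid.
A lower bound on the denominator comes from two-sided density estimates, a second moment computation and Bennett's inequality.
The grid size is then tuned to balance two error terms.
We need none of these lemmas and no balancing.
We do keep from~\cite{DR} the bias estimate, the splitting of a sample into a target and an offset, the integral for the mean weight, the use of a grid, and the closed-loop argument. All are proved below.

Uniform convergence of kernel regression is classical~\cite{Devroye,EM,Hansen}, as is the exponent $1/(p+2)$~\cite{Stone}, and we claim no novelty for the rate.
Among recent finite-sample results, Baumann et al.~\cite{Baumann} use self-normalized martingales on a finite query set.
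Bettinger, Portier and Saumard~\cite{BPS} obtain uniform bounds for unweighted averages over a Vapnik--Chervonenkis class of windows, treating the noise and the sample counts separately.

The closest argument to ours is that of Wang, Hanasusanto and Ho~\cite[Proposition~1]{WHH}.
For the box kernel at one query point, they apply Hoeffding's inequality conditionally and average over the binomial number of samples in the window.
This already avoids a tail bound on the denominator, although it gives no uniformity in the query.
Bounding an estimator through the sign of its estimating equation at a shifted value is a standard device for $M$-estimators~\cite{Huber,Catoni}.
Our contribution is to carry out the whole proof, including the discretization, on this shifted sum.

\section{Uniform Error of the Perception Map}

We first reduce the error bound to the sign of a sum, then compute the mean weight of a sample, and then prove the theorem.
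The last subsection translates it into the form stated in~\cite{DR}.

\subsection{Kernel Regression}

The training data are $z_t=g(y_t)$ with labels $y_t+\eta_t$, for $t=1,\dots,T$.
The kernel $\kappa:\R_+\to[0,1]$ is nonincreasing, $L_\kappa$-Lipschitz and zero on $(1,\infty)$, with
$V_\kappa=\int_{\R_+^p}\kappa(\|u\|)\,du\in(0,1]$.
At the observation $g(y)$ the Nadaraya--Watson estimate is
\[
\widehat h(g(y))=\frac{\sum_t w_t(y)(y_t+\eta_t)}{\sum_t w_t(y)},\qquad
w_t(y)=\kappa\Big(\frac{\rho(z_t,g(y))}{\gamma}\Big),
\]
and it is set to $0$ if all weights vanish.
For $\eps\in(0,1]$ and each of the $2p$ vectors $v\in\{\pm e_1,\dots,\pm e_p\}$, define
\[
F_v(y)=\sum_{t=1}^T w_t(y)\,(\xi_{t,v}-\eps),\qquad \xi_{t,v}=v^\top\eta_t/\sigma_\eta\in[-1,1],
\]
where $\xi_{t,v}=0$ if $\sigma_\eta=0$.

\begin{lemma}\label{lem:sign}
If $F_v(y)<0$ for all $v$, then $\|\widehat h(g(y))-y\|\le\gamma L_h+\sigma_\eta\eps$.
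\end{lemma}
\begin{proof}
The weights cannot all vanish.
Dividing by their sum shows that the weighted average of the $\eta_t$ has norm at most $\sigma_\eta\eps$.
If $w_t(y)>0$, then $\rho(z_t,g(y))\le\gamma$, so $\|y_t-y\|\le\gamma L_h$ by~\eqref{eq:lip}.
\end{proof}

\subsection{Dense Sampling}

The sampling scheme~\cite[Algorithm~1]{DR} runs $T$ independent episodes under a stabilizing feedback from the noisy sensor.
Episode $t$ resets the state to some $x_0$ with $\|x_0\|\le\sigma_0$ and independently draws a target $y_t^\reff$ uniformly from $[-\bar r,\bar r]^p$.
It applies the feedforward inputs that would give $Cx_n=y_t^\reff$ if $x_0$ and the noise were zero; the scheme presupposes that $C$ has full row rank, so that these exist.
The observation and sensor reading at step $n$ form the $t$th sample.

Let $\Psi_x(k)$ and $\Psi_{xn}(k)$ be the responses of the state to $x_0$ and to the sensor noise at lag $k$.
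As in~\cite{DR}, assume $\|C\Psi_x(k)\|,\|C\Psi_{xn}(k)\|\le M\lambda^k$ with $0\le\lambda<1$.
By linearity $y_t=y_t^\reff+d_t$, where $d_t$ is determined by the reset and the noise before step $n$, and
\[
\|d_t\|\le M\lambda^n\sigma_0+\sum_{k=1}^nM\lambda^k\sigma_\eta\le W:=\frac{M\max\{\sigma_0,\sigma_\eta\}}{1-\lambda}.
\]
Thus $d_t$ is independent of $y_t^\reff$, and the label noise satisfies $\E[\eta_t\mid y_t]=0$.
For a radius $r>0$ and $\delta\in(0,1)$, write
\[
N=TV_\kappa\Big(\frac{\gamma}{L_g\bar r}\Big)^p,\qquad
\Lambda=p\log(T^2/\delta),\qquad
D=\frac{L_\kappa L_g r}{\gamma}.
\]

\begin{lemma}\label{lem:mean}
If $\bar r\ge r+W+\gamma/L_g$ and $\|y\|\le r$, then $\E\,w_t(y)\ge N/T$.
\end{lemma}
\begin{proof}
Given $d_t$, the point $y_t$ is uniform on a cube of side $2\bar r$ that contains every point within $\gamma/L_g$ of $y$.
Since $w_t(y)\ge\kappa(L_g\|y_t-y\|/\gamma)$,
\[
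\E\,w_t(y)\ge(2\bar r)^{-p}\int_{\R^p}\kappa(L_g\|u\|/\gamma)\,du=N/T.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
Suppose that $\bar r\ge r+W+\gamma/L_g$, $N\ge3\Lambda$ and $T\ge\max\{4,24D\}$.
Then with probability at least $1-\delta$, for all $y$ with $\|y\|\le r$,
\[
\|\widehat h(g(y))-y\|\le\gamma L_h+\sigma_\eta\sqrt{3\Lambda/N}.
\]
\end{thm}

\begin{proof}
Take $\eps=\sqrt{3\Lambda/N}\le1$.
Fix $v$, $t$ and $\|y\|\le r$, and abbreviate $w=w_t(y)\in[0,1]$ and $\xi=\xi_{t,v}$.
Given $y_t$, the variable $\xi\in[-1,1]$ is centered, so convexity gives $\E[e^{s\xi}\mid y_t]\le\cosh s\le e^{s^2/2}$ (Hoeffding's lemma~\cite{Hoeffding}).
Hence
\[
\E\big[e^{\eps w(\xi-\eps)}\mid y_t\big]\le e^{\eps^2w^2/2-\eps^2w}\le e^{-\eps^2w/2}\le1-\eps^2w/3,
\]
where the last step uses $e^{-x}\le(1+x)^{-1}\le1-2x/3$ on $[0,\frac12]$.
By Markov's inequality, independence of the episodes and Lemma~\ref{lem:mean},
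\begin{equation}\label{eq:tail}
\mathbb P\big(F_v(y)\ge-1\big)\le e^{\eps}\,\E\,e^{\eps F_v(y)}\le e\Big(1-\frac{\eps^2N}{3T}\Big)^T\le e^{1-\Lambda}=e\,(\delta/T^2)^p.
\end{equation}

Cut $[-r,r]^p$ into $J^p$ equal cubes, where $J=\lceil2TD\rceil\le T^2/12+1\le T^2/6$.
By~\eqref{eq:tail} and a union bound, $F_v<-1$ at every center and for every $v$, except with probability at most $2ep\,(\delta/6)^p\le\delta$.
Each $w_t$ is $(D/r)$-Lipschitz by~\eqref{eq:lip} and the triangle inequality for $\rho$, so $F_v$ is $(2TD/r)$-Lipschitz.
Every point lies within $r/J$ of a center, and over that distance $F_v$ changes by at most $1$.
Therefore $F_v<0$ on all of $[-r,r]^p$, and Lemma~\ref{lem:sign} applies.
\end{proof}

\subsection{Comparison with the Published Bound}

Theorem~1 of~\cite{DR} takes $\bar r=\sqrt2\,r$ and assumes
\begin{align}
\gamma&\le L_g\big((\sqrt2-1)r-W\big),\label{eq:C0}\\
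T&\ge8pV_\kappa^{-1}(\sqrt2L_hL_g^2)^p(r/\gamma)^p\log(T^2/\delta),\label{eq:C1}\\
T&\ge V_\kappa^{-1/3}(24L_\kappa L)^{4/3}L_g^{p/3}(r/\gamma)^{(p+4)/3},\label{eq:C2}
\end{align}
with $L=L_h$.
It asserts that with probability at least $1-\delta$, for all $\|y\|\le r$,
\begin{equation}\label{eq:DR}
\|\widehat h(g(y))-y\|\le\gamma L_h+\frac{\sigma_\eta}{T^{1/4}}\Big(\frac{L_g\sqrt2\,r}{\gamma}\Big)^{p/4}(\sqrt\Lambda+1)
=\gamma L_h+\sigma_\eta\Big(\frac{V_\kappa}{N}\Big)^{1/4}(\sqrt\Lambda+1).
\end{equation}
For arbitrary kernels this statement needs three corrections, all visible in its proof.
\begin{enumerate}
\item The kernel must be nonincreasing. This is not stated, but is used to bound the mean weight.
\item The proof arrives at the noise term $\sqrt2\,\sigma_\eta N^{-1/4}(\sqrt\Lambda+1)$. The factor $\sqrt2\,V_\kappa^{-1/4}$ is then dropped in~\eqref{eq:DR}.
\item Condition~\eqref{eq:C2} should have $L=L_g$, since this constant converts the grid spacing into a distance between observations.
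\end{enumerate}
Examples~\ref{ex:mono}--\ref{ex:L} in Appendix~\ref{app:examples} show that the statement is false if any one correction is omitted.
We also take $T\ge2$: condition~\eqref{eq:C1} admits $T=1$ for $\delta$ near $1$, but one small window cannot cover the region.

Part (a) below implies the corrected theorem in full. Parts (b) and (c) give the printed inequality itself.

\begin{corollary}\label{cor:DR}
Let $\bar r=\sqrt2\,r$ and $T\ge2$, and assume~\eqref{eq:C0} and~\eqref{eq:C1}.
Each of the following holds with probability at least $1-\delta$, for all $\|y\|\le r$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:C2} holds with $L=L_g$, then $\|\widehat h(g(y))-y\|\le\gamma L_h+\sigma_\eta N^{-1/4}\sqrt\Lambda$.
\item[(b)] If in addition $NV_\kappa\ge9$, then~\eqref{eq:DR} holds.
\item[(c)] If $1/(7p)\le V_\kappa\le3p/L_\kappa$, then~\eqref{eq:DR} holds without any version of~\eqref{eq:C2}.
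\end{enumerate}
\end{corollary}

The proof, in Appendix~\ref{app:proofs}, only compares constants.
Part (c) applies in every dimension to the triangular kernel $(1-u)_+$, for which $V_\kappa=1/(p+1)$ and $L_\kappa=1$, and to the Epanechnikov kernel $(1-u^2)_+$, for which $V_\kappa=2/(p+2)$ and $L_\kappa=2$.

\section{Closed-Loop Guarantees}

We now pass from perception error to tracking cost.
The argument is that of~\cite[Proposition~1]{DR}, with an explicit induction to show that the state stays in the certified region.

\subsection{Linear Tracking Controllers}

Fix a causal, stabilizing linear controller $\mathbf u=\mathbf K_y\mathbf y+\mathbf K_r\mathbf x^\reff$.
Feeding it $y_k=h(z_k)$ defines the policy $\pi_\star$, and feeding it $y_k=\widehat h(z_k)$ defines the certainty equivalent policy $\widehat\pi$.
Let $\mathbf\Phi_{xn}$ and $\mathbf\Phi_{un}$ be the closed-loop maps from measurement error to state and input.
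With $\|\cdot\|_\lone$ the operator norm on bounded signals, put
\[
S=\left\|\begin{bmatrix}Q^{1/2}\mathbf\Phi_{xn}\\R^{1/2}\mathbf\Phi_{un}\end{bmatrix}\right\|_\lone,\qquad G=\|C\mathbf\Phi_{xn}\|_\lone.
\]
Let $r_{\max}$ be the supremum of $\|Cx_k\|$ under $\pi_\star$, over all times, references and initial states.

\begin{prop}\label{prop:loop}
If $\|\widehat h(g(y))-y\|\le\eps_h$ for all $\|y\|\le r$, and $r_{\max}+G\eps_h\le r$, then $c(\widehat\pi)-c(\pi_\star)\le S\eps_h$.
\end{prop}
\begin{proof}
Fix a reference and an initial state, and let $\nu_k=\widehat h(z_k)-Cx_k$ along the trajectory of $\widehat\pi$.
The states under the two policies differ by $\mathbf\Phi_{xn}\nu$, and the inputs by $\mathbf\Phi_{un}\nu$.
The map $\mathbf\Phi_{xn}$ is strictly causal.
So if $\|\nu_j\|\le\eps_h$ for all $j<k$, then $\|Cx_k\|\le r_{\max}+G\eps_h\le r$, and hence $\|\nu_k\|\le\eps_h$.
By induction this holds for all $k$, and the triangle inequality bounds the cost.
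\end{proof}

\subsection{Suboptimality Rates}

\begin{corollary}\label{cor:loop}
Let $\sigma_\eta>0$, $\bar r=\sqrt2\,r=2r_{\max}\ge1$ and $W<(2-\sqrt2)r_{\max}$.
\begin{enumerate}
\item[(a)] Let $\gamma$ minimize the right side of~\eqref{eq:DR}.
Suppose that $T\ge4p^2\sigma_\eta^4\big(10L_gL_hG\sqrt{\log(T^2/\delta)}\big)^{p+4}$ and that Corollary~\ref{cor:DR}(b) or (c) applies. Both are true for all large $T$.
Then with probability at least $1-\delta$,
\[
c(\widehat\pi)-c(\pi_\star)\le4L_gL_hr_{\max}\Big(\frac{4p^2\sigma_\eta^4}{T}\Big)^{\frac1{p+4}}S\sqrt{\log(T^2/\delta)}.
\]
\item[(b)] Let $b=\big(3\sigma_\eta^2\Lambda(L_gL_h\bar r)^p/(TV_\kappa)\big)^{1/(p+2)}$ and $\gamma=b/L_h$.
For all large $T$, with probability at least $1-\delta$, we have $c(\widehat\pi)-c(\pi_\star)\le2Sb$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:proofs}, where we also show that monotonicity of $\kappa$ is unnecessary here once $T$ is large.
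Part (a) is the bound of~\cite[Corollary~1]{DR}, with the same constants.
That corollary is printed with the condition $W\le2r_{\max}$, but its proof imposes~\eqref{eq:C0} and therefore our condition on $W$.
Example~\ref{ex:W} shows that the printed condition is not enough.

\section{Conclusion and Future Work}

The uniform guarantee for a learned perception map follows from one exponential moment and one union bound.
Apart from independence and centered labels, the proof uses the sampling scheme only through the mean weight of a single sample.
It would be useful to establish a conditional version of that bound along one trajectory, with no resets.
Our approach does not give the data-dependent error bars of~\cite[Lemma~1]{DR}, which remain useful when the distribution of the samples is unknown.

\appendix
\section{Technical Results}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:DR}]
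Condition~\eqref{eq:C0} is the radius condition of Theorem~\ref{thm:main}. It also gives $L_gr/\gamma\ge1$, so $N\le T$.
Condition~\eqref{eq:C1} reads $N\ge8(L_gL_h)^p\Lambda$.
Thus $T\ge N\ge8\Lambda\ge16\log T$.
The convex function $T-16\log T$ is negative at $2$ and at $64$, so $T>64$. Consequently $\Lambda\ge8p$ and $N\ge64p$.

It remains to check $T\ge24D$.
In (a) and (b), cubing~\eqref{eq:C2} gives $T^3\ge V_\kappa^{-1}(24D)^4(L_gr/\gamma)^p\ge(24D)^4$, which suffices.
In (c),
\[
T=\frac N{V_\kappa}\Big(\frac{\sqrt2L_gr}\gamma\Big)^p\ge64p\cdot\frac{L_\kappa}{3p}\cdot\frac{\sqrt2L_gr}{\gamma}\ge24D,
\]
and also $NV_\kappa\ge64/7>9$.
So Theorem~\ref{thm:main} applies in every case.
Finally, $\sqrt{3/N}\le N^{-1/4}$ because $N\ge9$, and $\sqrt{3/N}\le(V_\kappa/N)^{1/4}$ whenever $NV_\kappa\ge9$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
(a) The minimizing bandwidth has order $(\Lambda^2/T)^{1/(p+4)}$.
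Hence $\gamma\to0$, $N/\Lambda\to\infty$, and the right side of~\eqref{eq:C2} is $O(T^{1/3})$.
So Corollary~\ref{cor:DR}(b) applies for all large $T$.
The minimum $\eps_h$ of the right side of~\eqref{eq:DR} is at most its value where the two terms are equal:
\[
\eps_h\le2\Big(\frac{(L_gL_h\bar r)^p\sigma_\eta^4(\sqrt\Lambda+1)^4}{T}\Big)^{\frac1{p+4}}
\le4L_gL_hr_{\max}\Big(\frac{4p^2\sigma_\eta^4}T\Big)^{\frac1{p+4}}\sqrt{\log(T^2/\delta)}.
\]
Here we used $L_gL_h\bar r\ge1$, $\log(T^2/\delta)\ge8$ and $(\sqrt\Lambda+1)^4\le4\Lambda^2$ for $\Lambda\ge8$.
The explicit lower bound on $T$ gives $G\eps_h\le0.4\,r_{\max}\le r-r_{\max}$, and Proposition~\ref{prop:loop} applies.

(b) This bandwidth makes $\sigma_\eta\sqrt{3\Lambda/N}=\gamma L_h=b$.
As $T\to\infty$ we have $b\to0$ and $D=o(T)$.
So Theorem~\ref{thm:main} and Proposition~\ref{prop:loop} eventually apply, with $\eps_h=2b$.
\end{proof}

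Monotonicity of the kernel was used only in Lemma~\ref{lem:mean}.
The next lemma replaces it when the bandwidth is small, as it is in Corollary~\ref{cor:loop} for large $T$.

\begin{lemma}
If $\bar r\ge r+W+\gamma L_h$, then Lemma~\ref{lem:mean}, and hence Theorem~\ref{thm:main}, holds without monotonicity of $\kappa$.
\end{lemma}
\begin{proof}
For $\|\theta\|=1$, put $\phi(s)=\rho(g(y),g(y+s\theta))/\gamma$.
By~\eqref{eq:lip}, $\phi$ is Lipschitz with constant $\beta=L_g/\gamma$, and $\phi(0)=0$, $\phi(\gamma L_h)\ge1$.
Since $\phi^{p-1}\phi'\le\beta^ps^{p-1}$ almost everywhere,
\[
\beta^p\int_0^{\gamma L_h}\kappa(\phi(s))s^{p-1}ds\ge\int_0^{\gamma L_h}\kappa(\phi)\phi^{p-1}\phi'\,ds=\int_0^1\kappa(s)s^{p-1}ds.
\]
Integrating over $\theta$ in polar coordinates shows that $\kappa(\rho(g(y),g(y+u))/\gamma)$ has integral at least $\beta^{-p}2^pV_\kappa$ over $\|u\|\le\gamma L_h$.
Given $d_t$, the density of $y_t-y$ on that set is $(2\bar r)^{-p}$.
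\end{proof}

\section{Necessity of the Corrections}\label{app:examples}

No proof above depends on this appendix.
In all examples $A=0$, $B=C=I$, $\sigma_0=0$, $\delta=0.1$, the maps $g$ and $h$ are the identity, and the noise entries are independent and uniform on $\{\pm\sigma_\eta\}$.
In the first three, $r=1$, $\sigma_\eta=0.1$, and the training feedback is zero.
Then $W=0.1$ and the $y_t$ are uniform on $[-\sqrt2,\sqrt2]^p$.
Limits are taken as $T\to\infty$.

\begin{example}[Monotonicity]\label{ex:mono}
Let $p=1$, $\rho(z,z')=|z-z'|$, $L_h=1$, $L_g=10$ and $\gamma=2$.
Let $\kappa$ be positive exactly on $(0.99,1)$.
Conditions~\eqref{eq:C0}--\eqref{eq:C2} hold for large $T$, with either value of $L$.
With probability tending to one, the largest sample $y^*$ exceeds $1$.
For small $s>0$, it is then the only sample with positive weight at the query $y^*-1.98-s\in[-1,1]$.
With probability $1/2$ its noise is positive, and the error exceeds $2.08$.
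The claimed bound tends to $\gamma L_h=2$.
\end{example}

\begin{example}[The factor $V_\kappa^{-1/4}$]\label{ex:V}
Let $p=2$, $\rho(z,z')=\|z-z'\|$, $L_g=L_h=1$, $\gamma=T^{-1/5}$ and $\kappa(u)=(1-u/\gamma)_+$.
Then $V_\kappa=\gamma^2/3$ and $L_\kappa=1/\gamma$.
The right sides of~\eqref{eq:C1} and~\eqref{eq:C2} are $O(T^{4/5}\log T)$, so all conditions hold for large $T$.
The right side of~\eqref{eq:DR} is $O(T^{-3/20}\sqrt{\log T})$.

At $y=0$ the bias is at most $T^{-2/5}$.
The number of samples with positive weight is binomial with mean $T^{1/5}/2$, so it lies in $[1,T^{1/5}]$ with probability tending to one.
Given such samples, a coordinate $Z$ of the averaged noise is a Rademacher sum with $\E Z^2\ge\sigma_\eta^2T^{-1/5}$ and $\E Z^4\le3(\E Z^2)^2$.
The Paley--Zygmund inequality gives $\mathbb P(Z^2\ge\E Z^2/4)\ge3/16>\delta$.
On that event the error is at least $0.05\,T^{-1/10}-T^{-2/5}$, which violates~\eqref{eq:DR}.
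\end{example}

\begin{example}[The constant $L$]\label{ex:L}
Multiply $\rho$, $\gamma$ and $L_g$ by a large constant, and divide $L_h$ by it.
The estimator, the error bounds, \eqref{eq:C0} and~\eqref{eq:C1} are unchanged, while~\eqref{eq:C2} with $L=L_h$ becomes true.
It therefore suffices to violate the bound under~\eqref{eq:C0} and~\eqref{eq:C1} alone.

Let $p=1$ and $a=10^{-4}$.
List as $\psi_j$ the finitely many piecewise linear interpolants of $\{0,1\}$ values on the grid $aT^{-3}\mathbb Z$ that vanish outside $2a\le|y|\le16a$.
Choose distinct points $c_j\in[0,a]$, and $0<\tau\le aT^{-3}$ smaller than their spacing. Put
\[
f_j(y)=\min\{|y-c_j|,a\}+\tau\psi_j(y),\qquad
\rho(y,y')=\max\Big\{\frac{|y-y'|}{13},\ \max_j|f_j(y)-f_j(y')|\Big\}.
\]
This is a metric, with $L_g=2$ and $L_h=13$.
Take $\gamma=a+\tau$, and let $\kappa$ equal $1$ on $[0,a/\gamma]$ and decrease linearly to $\kappa(1)=0$.
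Since $V_\kappa\ge1/2$, conditions~\eqref{eq:C0} and~\eqref{eq:C1} hold for large $T$.
The claimed bound tends to $13a$, with or without the factor $\sqrt2\,V_\kappa^{-1/4}$.

With probability tending to one, the samples are more than $2aT^{-3}$ apart.
Then some $\psi_j$ equals $0$ at all samples with positive noise, and $1$ at all samples with negative noise in $3a\le|y|\le15a$.
Query at $c_j$.
We have $f_j(c_j)=0$, and $|f_i(y)-f_i(c_j)|\le a$ for $i\ne j$ because $f_i(c_j)\in[\tau,a]$.
So samples with positive noise and $|y_t|\le12a$ have weight $1$, while samples with negative noise and $|y_t|\ge3a$ have weight $0$.
By the law of large numbers, with probability tending to one, positive noise carries at least three times the weight of negative noise.
The error is then at least $0.05-\gamma L_h>0.04$.
\end{example}

\begin{example}[The condition on $W$]\label{ex:W}
Let $n=p=256$, $\rho(z,z')=\|z-z'\|$ and $\sigma_\eta=1/2$.
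Let the rows of $[s_1\ \cdots\ s_8]$ run through $\{\pm1\}^8$, and put $\mathbf H=\sum_{k=1}^8(3/4)^ks_ke_1^\top z^{-k}$, where $z^{-1}$ is the unit delay.
The causal training feedback $z\mathbf H(I+\mathbf H)^{-1}$ gives $\Psi_x=I+\mathbf H$ and $\Psi_{xn}=\mathbf H$.
Thus $M=1$, $\lambda=3/4$ and $W=2$.
Some coordinate of each offset $d_t$ equals $-\frac12\sum_{k=1}^8(3/4)^k<-1.3$.
With $\bar r=2$, every sample therefore has a coordinate below $0.7$.
Once $\gamma\le0.1$, the map $\widehat h$ vanishes within distance $0.2$ of the all-ones vector $\mathbf 1$.

Track the single reference $x_k^\reff=\min\{k/100,1\}\mathbf 1$ using $u_k=(y_k+x_k^\reff)/2$, with $Q=I$ and $R=0$.
Then $r_{\max}=1$, so $W=2r_{\max}$, and $c(\pi_\star)\le0.02$.
Under $\widehat\pi$, either $\|x_{100}-\mathbf 1\|>0.2$ or $x_{101}=\mathbf 1/2$.
Hence $c(\widehat\pi)\ge0.2$ for all large $T$, while the bound in Corollary~\ref{cor:loop}(a) tends to zero.
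\end{example}

\end{document}
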